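# The exact smoothness threshold for generic calmness of efficient solution maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $m$ objectives over a compact semialgebraic set $\Omega$, with respect to a semialgebraic ordering cone with nonempty interior. No convexity of the problem and no constraint qualification is assumed. Put $\nu=1$ if $m\le2$ and $\nu=2$ if $m\ge3$. We prove that, for an open dense set of $C^{\nu+1}$ objectives, both the efficient solution map and the efficient point multifunction are upper Lipschitzian with respect to $C^\nu$ perturbations. If $m\le\dim\Omega$, neither exponent can be lowered, even by a fraction. In that case, for $1\le r<\nu+1$, any prescribed modulus of calmness fails generically on a nonempty open set of $C^r$ objectives, already under quadratic perturbations.

**Key words.** Parametric vector optimization, efficient solution map, calmness, genericity, coderivative, semialgebraic set.

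**AMS subject classifications.** 49K40, 49J52, 90C29, 90C31, 14P10.

## 1 Introduction

This paper determines how smooth a vector optimization problem has to be for its efficient solutions to be generically calm. We begin with the setting.

Throughout, $\Omega\subset\mathbb R^n$ is a nonempty compact semialgebraic set, and $K\subset\mathbb R^m$ is a semialgebraic, pointed, closed, convex cone with nonempty interior. We write $u\preceq v$ if $v-u\in K$.

Fix a closed ball $D$ with $\Omega\subset\operatorname{int}D$. For real $r\ge0$, let $\|\cdot\|_r$ be the $C^r$ norm on $D$ (a Hölder norm if $r$ is not an integer). Let $C^r$ be the completion of $C^\infty:=C^\infty(D,\mathbb R^m)$ in this norm. For integer $r$ this is the usual space. Each $C^r$, $r\le\infty$, is a Baire space in which polynomial maps are dense.

**Definition 1.1** Let $f\in C^0$. A point $x\in\Omega$ is

- *efficient* if $y\in\Omega$ and $f(y)\preceq f(x)$ imply $f(y)=f(x)$;
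- *strictly efficient* if they imply $y=x$;
- *weakly efficient* if no $y\in\Omega$ satisfies $f(x)-f(y)\in\operatorname{int}K$.

We denote the sets of efficient and weakly efficient solutions by $\mathcal S(f)$ and $\mathcal W(f)$, and put $\mathcal F(f):=f(\mathcal S(f))$. The maps $\mathcal S$ and $\mathcal F$ are the *efficient solution map* and the *efficient point multifunction*.

A multifunction $G$ on a metric space $(P,d)$ is *calm* at a point $(\bar p,\bar x)$ of its graph if, for some $\ell>0$ and some neighborhood $U$ of $\bar x$,
$$G(p)\cap U\subset G(\bar p)+\ell\, d(p,\bar p)B_1(0)\quad\text{for all }p\text{ near }\bar p .$$
It is *upper Lipschitzian* at $\bar p$ if $U$ can be the whole space.

**Definition 1.2** Let $0\le s<\infty$. An objective $f$ is *$s$-calm* if the multifunction $h\mapsto\mathcal S(f+h)$ on $(C^\infty,\|\cdot\|_s)$ is calm at $(0,\bar x)$ for every $\bar x\in\mathcal S(f)$.

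Chuong, Kruger and Yao [4] obtained calmness of $\mathcal S$ from an outer coderivative condition together with the upper Lipschitzian property of $\mathcal F$. The latter is itself a stability statement. The former forces a local bound $\operatorname{dist}(x,\mathcal S(f))\le C\operatorname{dist}(f(x),\mathcal F(f))$, which fails already for $f(x)=(x_2^2+x_1,\,x_2^2-x_1)$ and $K=\mathbb R^2_+$. This leaves open whether a typical smooth problem is calm, and for which perturbations.

Several earlier results bear on this question.

- Generic continuity, without a rate, is studied in [20, 21]. Recent sensitivity results under additional hypotheses are in [1].
- For $m=1$, generic quadratic growth in semialgebraic families is established in [7, 10].
- The theorems of Ioffe [9] and Daniilidis and Pang [5] give Lipschitzian behavior at a generic parameter of a fixed semialgebraic family. They do not control perturbations that leave the family.
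- The program of Smale [16], Wan [18] and de Melo [12] describes Pareto sets of generic smooth maps. Its stratification theorem for local Pareto sets, as presented in [11], assumes $r>\min\{n,m\}+2$. Such growth is to be expected, since increasingly degenerate minimizers become unavoidable as objectives are added.

We show that the smoothness needed for calmness increases only once, between two and three objectives. Put
$$\nu:=1\ \text{ if } m\le2,\qquad \nu:=2\ \text{ if } m\ge3 .$$
For $m\le\dim\Omega$ and $1\le r\le\infty$, we prove in Theorem 4.3 that
$$\text{the $s$-calm objectives are residual in }C^r\iff r\ge\nu+1\ \text{ and }\ s\ge\nu. \tag{1.1}$$
The sufficiency holds without the restriction $m\le\dim\Omega$, and on an open dense set. It also yields the upper Lipschitzian property of $\mathcal F$ assumed in [4]. We do not determine the exact threshold when $m>\dim\Omega$.

Section 2 collects the tools. Section 3 introduces an outer coderivative condition that does not involve $\mathcal F$, shows that it implies calmness, and proves that it is generic. Section 4 proves the necessity in (1.1).

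## 2 Preliminaries and auxiliary results

Vectors, matrices and tensors carry Euclidean norms, and $\|h\|_k=\max_{i\le k}\sup_D\|\nabla^ih\|$ for integer $k$. The ball $B_\rho(x)$ is closed. The limiting normal cone is denoted by $N(x;\Omega)$; see [13, 15] for its calculus.

Fix $e$ with $B_1(e)\subset K$, and put
$$\Lambda:=\{\lambda\mid \langle\lambda,e\rangle=1,\ \langle\lambda,v\rangle\ge0\ \ \forall v\in K\},\qquad \xi(v):=\max_{\lambda\in\Lambda}\langle\lambda,v\rangle .$$
This is the scalarization of [8]. We have $\|\lambda\|\le1$ on $\Lambda$. The function $\xi$ is 1-Lipschitz and $\preceq$-nondecreasing, and
$$\xi(v+te)=\xi(v)+t,\qquad \{\xi\le0\}=-K,\qquad\{\xi<0\}=-\operatorname{int}K .$$
For $z\in\mathbb R^m$ and $x\in D$ define
$$\varphi_{f,z}(y):=\xi(f(y)-z),\qquad \gamma_f(x):=-\min_{y\in\Omega}\varphi_{f,f(x)}(y).$$
Every minimizer of $\varphi_{f,z}$ over $\Omega$ is weakly efficient. The merit function $\gamma_f$ (cf. [17]) is nonnegative on $\Omega$, and its zero set in $\Omega$ is $\mathcal W(f)$.

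For $h\in C^2$ and $w\in\Omega$ we use the *quadratic majorant*
$$q_{h,w}(y):=h(w)+\nabla h(w)(y-w)+\|h\|_2\|y-w\|^2e .$$
By Taylor's formula, with $C_0$ depending only on $D$ and $e$,
$$h\preceq q_{h,w}\preceq h+2\|h\|_2\|\cdot-w\|^2e,\qquad \|q_{h,w}\|_3=\|q_{h,w}\|_2\le C_0\|h\|_2 . \tag{2.1}$$

**Lemma 2.1** *Let $f\in C^0$.*

(i) *For every $x\in\Omega$ there is $y\in\mathcal S(f)$ with $f(y)\preceq f(x)$.*

(ii) *The graph of $\mathcal W$ is closed in $C^0\times\Omega$.*

(iii) *Let $\bar x$ be strictly efficient for $f$, and let $U$ be a neighborhood of $\bar x$. For all $(g,x)\in C^0\times\Omega$ near $(f,\bar x)$, every $y\in\Omega$ with $g(y)\preceq g(x)$ lies in $U$. In particular, $\mathcal S(g)\cap U\neq\emptyset$.*

*Proof.* For (i), take a linear functional that is positive on $K\setminus\{0\}$ and minimize it over the compact set $f(\Omega)\cap(f(x)-K)$. Assertion (ii) follows from the continuity of $(f,x)\mapsto\gamma_f(x)$. Assertion (iii) follows from the compactness of $\Omega$, the closedness of $K$, and (i). □

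A *configuration* for $g\in C^1$ at $x\in\Omega$ consists of $y_i\in\Omega$, $\lambda_i\in\Lambda$ and $\theta_i\ge0$, $i=1,\dots,n+2$, such that $\sum\theta_i=1$ and
$$\xi(g(y_i)-g(x))=\langle\lambda_i,g(y_i)-g(x)\rangle=-\gamma_g(x),\qquad -\nabla g(y_i)^*\lambda_i\in N(y_i;\Omega). \tag{2.2}$$
We always write
$$u_i:=y_i-x,\qquad\bar\lambda:=\sum\theta_i\lambda_i,\qquad \Delta:=\Big\|\sum\theta_i\lambda_iu_i^{\top}\Big\|+\sum\theta_i\|u_i\|^2 . \tag{2.3}$$
If $\gamma_g(x)>0$, then all $u_i\ne0$, so $\Delta>0$. Taylor's formula gives
$$\Big|\sum\theta_i\langle\lambda_i,q(y_i)-q(x)\rangle\Big|\le\|q\|_2\,\Delta\qquad\forall q\in C^2. \tag{2.4}$$

**Lemma 2.2** *Let $f,q\in C^1$ and $\Gamma(t,x):=\gamma_{f+tq}(x)$. Every Clarke subgradient of the locally Lipschitz function $\Gamma$ at $(t,x)\in\mathbb R\times\Omega$ has the form*
$$\Big(-\sum\theta_i\langle\lambda_i,q(y_i)-q(x)\rangle,\ \nabla g(x)^*\bar\lambda\Big)$$
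*for some configuration for $g:=f+tq$ at $x$.*

*Proof.* Suppose first that $\Gamma$ is differentiable at $(t,x)\in\mathbb R\times\operatorname{int}D$, and let $y$ minimize $\varphi_{g,g(x)}$ over $\Omega$. The function
$$(t',x',y')\mapsto\xi\big((f+t'q)(y')-(f+t'q)(x')\big)+\Gamma(t',x')$$
is nonnegative for $y'\in\Omega$ and vanishes at $(t,x,y)$. Fermat's rule and the sum and chain rules give $\lambda\in\Lambda$ such that $(y,\lambda)$ satisfies (2.2) and
$$\nabla\Gamma(t,x)=\big(-\langle\lambda,q(y)-q(x)\rangle,\ \nabla g(x)^*\lambda\big).$$
These relations pass to limits, because $\Omega$ and $\Lambda$ are compact and $N(\cdot;\Omega)$ has closed graph. The Clarke subdifferential is the convex hull of the limits of gradients, so Carathéodory's theorem completes the proof. □

We use the standard facts about semialgebraic sets [2, 6]: quantifier elimination, semialgebraic choice, the formula for the dimension of fibers, and $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for nonempty $Z$. A semialgebraic set with empty interior is nowhere dense.

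Fix a finite Whitney stratification of $\Omega$ into semialgebraic $C^\infty$ manifolds, and let $T_y$ be the tangent space at $y$ to the stratum containing $y$. By [3],
$$N(y;\Omega)\subset T_y^\perp\qquad\forall y\in\Omega. \tag{2.5}$$

We also need Puiseux's theorem with parameters [14]. In the form below, the lowest power of $\eta$ has been factored out and the zeros of its coefficient are avoided.

**Lemma 2.3** *Let $U$ be an open ball in a finite-dimensional space, and let $\phi:U\times(0,\eta_0)\to\mathbb R$ be bounded and semialgebraic. After replacing $U$ by a ball contained in it and decreasing $\eta_0$, either $\phi\equiv0$ or*
$$\phi(p,\eta)=\eta^\alpha\psi(p,\eta^{1/l}),$$
*where $\alpha\ge0$, $l\in\mathbb N$, and $\psi$ is analytic and nowhere zero near $\operatorname{cl}U\times[0,\eta_0^{1/l}]$. In particular, $\phi$ is smooth and $\|\nabla_p\phi\|\le C|\phi|$ for a constant $C$.*

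## 3 Generic calmness of the efficient solution map

We first give a sufficient condition for calmness and then verify it for generic data. For $r\in\{2,3\}$ and $f\in C^r$ put
$$c_r[f]:=\lim_{\delta\downarrow0}\ \inf\ \frac{\operatorname{dist}\big(0,\nabla g(x)^*\bar\lambda+N(x;\Omega)\big)}{\Delta}. \tag{3.1}$$
The infimum is taken over all $g$ with $\|g-f\|_r<\delta$, all $x\in\Omega$ with $0<\gamma_g(x)<\delta$, and all configurations for $g$ at $x$. As usual, $\inf\emptyset=\infty$.

The set in the numerator is the limiting coderivative of $g|_\Omega$ at $x$, evaluated at $\bar\lambda$. As in [4], only points outside the solution set are tested. The division by $\Delta$ allows the coderivative to tend to zero, as it usually does for smooth problems.

**Theorem 3.1** *Let $r\in\{2,3\}$, $\bar f\in C^r$ and $c_r[\bar f]>0$. Then there are a neighborhood $\mathcal U$ of $\bar f$ in $C^r$ and $L>0$ such that*
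$$\operatorname{dist}(w,\mathcal S(f))\le L\|h\|_2\qquad\forall f\in\mathcal U,\ h\in C^2,\ w\in\mathcal W(f+h). \tag{3.2}$$

*Proof.* Choose $c,\delta>0$ such that the quotient in (3.1) is at least $c$ whenever $\|g-\bar f\|_r<2\delta$ and $0<\gamma_g(x)<\delta$. Let $\mathcal U$ be the open ball of radius $\delta$ about $\bar f$.

We first prove (3.2) with $\mathcal W(f)$ in place of $\mathcal S(f)$. Put $q:=q_{h,w}$. Since $q\succeq h$ with equality at $w$, we have $w\in\mathcal W(f+q)$. By (2.1), it suffices to bound $\operatorname{dist}(w,\mathcal W(f))$ by a fixed multiple of $\|q\|_2$. As $\Omega$ is bounded, we may assume $0<\|q\|_2<\delta$.

Fix $\eta\in(0,\delta)$. With $\Gamma$ as in Lemma 2.2, let $(t,x)$ solve the problem
$$\text{minimize}\quad \tfrac2c\|q\|_2\,t+\|x-w\|\quad\text{subject to}\quad t\ge0,\ x\in\Omega,\ \Gamma(t,x)\le\eta .$$
The point $(1,w)$ is feasible. Hence a solution exists, and it satisfies $t\le1$ and $\|x-w\|\le\frac2c\|q\|_2$.

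Suppose that $t>0$. Then $\Gamma(t,x)=\eta$, since otherwise $t$ could be decreased. Apply the Fritz John rule for Lipschitz problems [13] and Lemma 2.2. They give $\mu_0,\mu\ge0$, not both zero, and a configuration for $g=f+tq$ at $x$, such that
$$\tfrac2c\mu_0\|q\|_2=\mu\sum\theta_i\langle\lambda_i,q(y_i)-q(x)\rangle,\qquad \mu\operatorname{dist}\big(0,\nabla g(x)^*\bar\lambda+N(x;\Omega)\big)\le\mu_0 .$$
The first relation and (2.4) give $2\mu_0\le c\mu\Delta$. Since $\|g-\bar f\|_r<2\delta$, the second gives $c\mu\Delta\le\mu_0$. Thus $\mu_0=\mu=0$, a contradiction.

So $t=0$ and $\gamma_f(x)\le\eta$. Letting $\eta\downarrow0$, we obtain $\operatorname{dist}(w,\mathcal W(f))\le\frac2c\|q\|_2$.

It remains to show that $\mathcal W(f)=\operatorname{cl}\mathcal S(f)$ for $f\in\mathcal U$. Let $w\in\mathcal W(f)$ and $\rho>0$. Take a smooth function $\psi\ge0$ whose zero set is $B_\rho(w)$. For small $\tau>0$ the map $f_\tau:=f-\tau\psi e$ lies in $\mathcal U$. The estimate just proved, applied to $f_\tau$ and $h=\tau\psi e$, then gives a point $x\in\mathcal W(f_\tau)\cap B_\rho(w)$.

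Choose $y\in\mathcal S(f)$ with $f(y)\preceq f(x)$. If $\psi(y)>0$, then $f_\tau(x)-f_\tau(y)\in\operatorname{int}K$, which is impossible. Hence $y\in B_\rho(w)$. □

For the next three propositions, let $V$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $k$, where $k\ge3$. We say that a property holds for *generic* $p\in V$ if it holds outside a nowhere dense semialgebraic set.

The following proposition is the main step. Its proof differentiates along a "wing", a classical device of stratification theory [19]. To reach perturbations that are not semialgebraic, we treat their Taylor remainders as additional unknowns.

**Proposition 3.2** *For generic $p\in V$ there is $\varepsilon>0$ with the following property. Let $g=p+h$ with $\|h\|_2\le\varepsilon$, let $x\in\Omega$ with $0<\gamma_g(x)\le\varepsilon$, and consider a configuration for $g$ at $x$ such that*
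$$\sum\theta_i\|\nabla h(y_i)-\nabla h(x)-\nabla^2h(x)u_i\|\le\varepsilon\Delta. \tag{3.3}$$
*Then $\operatorname{dist}(0,\nabla g(x)^*\bar\lambda+N(x;\Omega))\ge\varepsilon\Delta$. In particular, $c_3[p]>0$.*

*Proof.* The last assertion follows from the first, because the left side of (3.3) is at most $\|h\|_3\sum\theta_i\|u_i\|^2$.

*Step 1: a finite-dimensional system.* Given $p\in V$ and $\eta,\varepsilon>0$, we consider the following unknowns: points $x,y_i\in\Omega$, multipliers $\lambda_i\in\Lambda$, weights $\theta_i\ge0$ with sum one, vectors $b_i\in\mathbb R^m$, $m\times n$ matrices $A,R_i$, and a bilinear map $H:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. We keep the notation (2.3), put
$$v_i:=p(y_i)-p(x)+Au_i+b_i,$$
and impose the conditions
$$\xi(v_i)=\langle\lambda_i,v_i\rangle=-\eta, \tag{3.4}$$
$$\big(\nabla p(y_i)+A+H[u_i,\cdot]+R_i\big)^*\lambda_i\in T_{y_i}^\perp, \tag{3.5}$$
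$$\operatorname{dist}\big((\nabla p(x)+A)^*\bar\lambda,\,T_x^\perp\big)\le\varepsilon\Delta,\qquad\Delta>0, \tag{3.6}$$
$$\|A\|\le\varepsilon,\quad\|H\|\le\varepsilon,\quad\|b_i\|\le\varepsilon\|u_i\|^2,\quad\sum\theta_i\|R_i\|\le\varepsilon\Delta. \tag{3.7}$$
This system is semialgebraic, and a solution for one $\varepsilon$ is a solution for every larger one. Let $\varepsilon_0(p,\eta)$ be the infimum of the $\varepsilon\in(0,1)$ for which it is solvable, and put $\varepsilon_0(p,\eta):=1$ if there are none. The set
$$E:=\{p\in V\mid\liminf_{\eta\downarrow0}\varepsilon_0(p,\eta)=0\}$$
is semialgebraic.

Suppose that the stated property fails for $p$ and $\varepsilon$. By (2.2) and (2.5), the offending configuration solves (3.4)–(3.7) with $\eta=\gamma_g(x)\le\varepsilon$ and
$$A=\nabla h(x),\quad H=\nabla^2h(x),\quad b_i=h(y_i)-h(x)-Au_i,\quad R_i=\nabla h(y_i)-A-H[u_i,\cdot].$$
So every $p$ for which no $\varepsilon$ works lies in $E$. It suffices to show that $E$ contains no open ball.

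*Step 2: choice of a wing.* Assume that $E$ contains an open ball $U$. Apply Lemma 2.3 to $\varepsilon(p,\eta):=\varepsilon_0(p,\eta)+\eta$. Its exponent $\alpha$ must be positive. After shrinking $U\times(0,\eta_0)$, we thus have $\varepsilon(p,\eta)<1$ there, and $\varepsilon(p,\eta)\to0$ as $\eta\downarrow0$.

Choose a solution of (3.4)–(3.7) with $\varepsilon=\varepsilon(p,\eta)$ that depends semialgebraically on $(p,\eta)$. Apply Lemma 2.3 to each coordinate of $x,y_i,u_i,A,b_i$. Apply it also to the integer labels of the strata containing $x$ and $y_i$, which thereby become constant.

Let a dot denote the derivative with respect to $p$, at fixed $\eta$, in a direction $q\in V$ with $\|q\|_2\le1$. We obtain $\dot x\in T_x$, $\dot y_i\in T_{y_i}$, and
$$\|\dot x\|+\|\dot y_i\|\le C,\quad\|\dot u_i\|\le C\|u_i\|,\quad\|\dot A\|\le C\varepsilon,\quad\|\dot b_i\|\le C\varepsilon\|u_i\|^2. \tag{3.8}$$
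Here and below, $C$ denotes constants independent of $(p,\eta)$ and $q$.

*Step 3: differentiation.* By (3.4), the function $p'\mapsto\langle\lambda_i(p,\eta),v_i(p',\eta)\rangle$ is at most $-\eta$, with equality at $p'=p$. Hence $\langle\lambda_i,\dot v_i\rangle=0$, where
$$\dot v_i=q(y_i)-q(x)+(\nabla p(y_i)+A)\dot y_i-(\nabla p(x)+A)\dot x+\dot Au_i+\dot b_i .$$
Using (3.5) and $\dot y_i=\dot x+\dot u_i$, we rewrite this as
$$\begin{aligned}\langle\lambda_i,q(y_i)-q(x)\rangle={}&\langle\lambda_i,(\nabla p(x)+A)\dot x\rangle+\langle\lambda_i,H[u_i,\dot x]-\dot Au_i\rangle\\&+\langle\lambda_i,H[u_i,\dot u_i]-\dot b_i\rangle+\langle\lambda_i,R_i\dot y_i\rangle .\end{aligned}$$
Multiply by $\theta_i$ and sum over $i$. By (3.6)–(3.8), the four resulting terms are bounded in absolute value as follows.

- The first is at most $C\varepsilon\Delta$, since $\dot x\in T_x$.
- The second is the inner product of $\sum\theta_i\lambda_iu_i^\top$ with the matrix $H[\cdot,\dot x]-\dot A$. This matrix does not depend on $i$ and has norm at most $C\varepsilon$.
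- The third is at most $C\varepsilon\sum\theta_i\|u_i\|^2$.
- The fourth is at most $C\sum\theta_i\|R_i\|$.

Each is therefore at most $C\varepsilon\Delta$. By homogeneity, at every $(p,\eta)$,
$$\Big|\sum\theta_i\langle\lambda_i,q(y_i)-q(x)\rangle\Big|\le C\varepsilon\Delta\|q\|_2\qquad\forall q\in V .$$
Let $M$ be a matrix of norm one whose inner product with $\sum\theta_i\lambda_iu_i^\top$ equals $\|\sum\theta_i\lambda_iu_i^\top\|$. Take $q(y):=M(y-x)+\|y-x\|^2e$. The left side then equals $\Delta$, and $\|q\|_2\le C$. Thus $1\le C\varepsilon(p,\eta)$, which is false for small $\eta$. □

The third derivative was needed only to secure (3.3). For $m\le2$ we can do without it, because distinct points $y_i$ stay apart. The fixed point argument below is borrowed from the theory of Chebyshev sets.

**Proposition 3.3** *Let $m\le2$. For generic $p\in V$ and every $x_0\in\mathcal W(p)$ there are $\rho,\kappa>0$ with the following property. If $(g,z)\in C^2\times\mathbb R^m$ is near $(p,p(x_0))$ and $y$ minimizes $\varphi_{g,z}$ over $\Omega_0:=\Omega\cap B_\rho(x_0)$, then $y\in B_{\rho/2}(x_0)$ and*
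$$\varphi_{g,z}(y')\ge\varphi_{g,z}(y)+\kappa\|y'-y\|^2\qquad\forall y'\in\Omega_0. \tag{3.9}$$

*Proof.* Let $Z$ be the semialgebraic set of all $(p,y_1,y_2)\in V\times\Omega^2$ such that $y_1\ne y_2$ and, for some $z$, both points are local minimizers of $\varphi_{p,z}$ on $\Omega$ with the same value. We estimate $\dim Z$.

Shifting $z$ along $e$, we may take the common value to be zero. Then $k_i:=z-p(y_i)\in K$. By Fermat's rule and (2.5), there are $\lambda_i\in\Lambda$ with $\langle\lambda_i,k_i\rangle=0$ and
$$p(y_1)-p(y_2)=k_2-k_1,\qquad\nabla p(y_i)^*\lambda_i\in T_{y_i}^\perp\quad(i=1,2). \tag{3.10}$$
The orthogonal pairs in $K\times\Lambda$ form a set of dimension $m-1$: a point if $m=1$, and a segment with two rays if $m=2$. So if $y_i$ ranges over a stratum of dimension $d_i$, the data $(y_i,k_i,\lambda_i)_{i=1,2}$ range over a set of dimension at most $d_1+d_2+2m-2$.

For fixed data, (3.10) consists of $m+d_1+d_2$ affine equations on $p$. They are independent, because $\lambda_i\ne0$ and the values and derivatives of a cubic map at two distinct points can be prescribed arbitrarily. Hence
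$$\dim Z\le\dim V+m-2\le\dim V .$$
The projection of $\operatorname{cl}Z\setminus Z$ to $V$ is therefore nowhere dense.

Let $p$ lie outside this projection, and let $x_0\in\mathcal W(p)$. Then $(p,x_0,x_0)\notin\operatorname{cl}Z$. Choose $\rho$ so that $Z$ misses $\{p'\}\times\Omega_0^2$ for all $p'\in V$ near $p$.

The point $x_0$ minimizes $\varphi_{p,p(x_0)}$ over $\Omega$, so it is the only minimizer in $\Omega_0$. Consequently, for $(g,z)$ near $(p,p(x_0))$, all minimizers of $\varphi_{g,z}$ over $\Omega_0$ lie in $B_{\rho/2}(x_0)$ and are local minimizers on $\Omega$. If moreover $g\in V$, the minimizer is unique, and so it depends continuously on $(g,z)\in V\times\mathbb R^m$.

Fix a small $\kappa>0$. For $(p',z)\in V\times\mathbb R^m$ near $(p,p(x_0))$ and $v\in D$, the preceding paragraph applies to $g=p'-2\kappa\|\cdot-v\|^2e$. Thus
$$v\mapsto\operatorname*{argmin}_{\Omega_0}\big(\varphi_{p',z}-2\kappa\|\cdot-v\|^2\big)$$
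is a continuous map of $D$ into itself. By Brouwer's theorem it has a fixed point. This point is the minimizer of $\varphi_{p',z}$ over $\Omega_0$, and it satisfies (3.9) for $g=p'$ with the constant $2\kappa$.

Finally, let $g=p+h$ with $\|h\|_2$ small, and let $y$ minimize $\varphi_{g,z}$ over $\Omega_0$. Put $p':=p+q_{h,y}$. By (2.1),
$$\varphi_{g,z}\le\varphi_{p',z}\le\varphi_{g,z}+2\|h\|_2\|\cdot-y\|^2 .$$
So $y$ also minimizes $\varphi_{p',z}$, and (3.9) holds for $g$ with the constant $2\kappa-2\|h\|_2\ge\kappa$. □

**Proposition 3.4** *Let $m\le2$. For generic $p\in V$ we have $c_2[p]>0$. Moreover, there are a neighborhood $\mathcal U$ of $p$ in $C^2$ and $L>0$ such that*
$$\operatorname{dist}(x,\mathcal S(f))\le L\|h\|_1\qquad\forall f\in\mathcal U,\ h\in C^1,\ x\in\mathcal W(f+h).$$

*Proof.* Let $p$ satisfy the conclusions of Propositions 3.2 and 3.3. We argue along sequences and suppress their index.

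Suppose that $c_2[p]=0$. Then there are $g=p+h\to p$ in $C^2$, points $x$ with $0<\gamma_g(x)\to0$, and configurations whose quotients in (3.1) tend to zero. We may assume $x\to x_0\in\mathcal W(p)$.

Apply (3.9) with $z=g(x)$. Eventually all the $y_i$ lying in $\Omega_0$ coincide, and the others satisfy $\|u_i\|\ge\rho/2$. Since $\sum\theta_iu_i=(\sum\theta_i\lambda_iu_i^\top)^*e$, we get
$$\sum\theta_i\|u_i\|\le\Big\|\sum\theta_iu_i\Big\|+2\sum_{y_i\notin\Omega_0}\theta_i\|u_i\|\le\Big(\|e\|+\frac4\rho\Big)\Delta .$$
The left side of (3.3) is at most $2\|h\|_2\sum\theta_i\|u_i\|$, which is $o(\Delta)$. This contradicts Proposition 3.2.

Now suppose that the second assertion fails. Then there are $f\to p$ in $C^2$, $h\in C^1$ and $x\in\mathcal W(f+h)$ that violate the estimate with constants tending to infinity. Necessarily $\beta:=\|h\|_1\to0$, and we may assume $x\to x_0\in\mathcal W(p)$.

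The function $\varphi:=\varphi_{f,f(x)}$ satisfies $\varphi(x)=0$ and $\varphi\ge-\beta\|\cdot-x\|$ on $\Omega$. Let $y$ minimize it over $\Omega_0$. By (3.9),
$$\kappa\|x-y\|^2\le-\varphi(y)\le\beta\|x-y\|,$$
so $\|x-y\|\le\beta/\kappa$.

For $y'\in\Omega\setminus\Omega_0$ we have $\|y'-y\|\ge\rho/2$ and $\varphi(y')-\varphi(y)\ge-\beta\operatorname{diam}\Omega$. With $C:=4\rho^{-2}\operatorname{diam}\Omega$, the point $y$ therefore minimizes $\varphi+C\beta\|\cdot-y\|^2$ over $\Omega$. Hence $y\in\mathcal W(f+C\beta\|\cdot-y\|^2e)$. Theorem 3.1 gives $\operatorname{dist}(y,\mathcal S(f))=O(\beta)$, and so $\operatorname{dist}(x,\mathcal S(f))=O(\beta)$, a contradiction. □

**Theorem 3.5** *There is an open set $\mathcal G\subset C^{\nu+1}$ with the following properties.*

(i) *$\mathcal G\cap C^r$ is open and dense in $C^r$ for every $r\in[\nu+1,\infty]$.*

(ii) *Every $\bar f\in\mathcal G$ has a neighborhood $\mathcal U$ in $C^{\nu+1}$ and a constant $L>0$ such that*
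$$\operatorname{dist}(x,\mathcal S(f))\le L\|h\|_\nu\qquad\forall f\in\mathcal U,\ h\in C^\nu,\ x\in\mathcal W(f+h).$$

*In particular, on $\mathcal U$ we have $\mathcal W=\operatorname{cl}\mathcal S$, and $\mathcal S$ is Lipschitz from the norm $\|\cdot\|_\nu$ to the Hausdorff distance.*

*Proof.* Let $\mathcal G$ be the set of all $\bar f$ with property (ii). It is open by definition. It contains the generic polynomial maps of degree at most $k$, for every $k\ge3$. This follows from Theorem 3.1 and Proposition 3.2 if $m\ge3$, and from Proposition 3.4 if $m\le2$. The density of polynomial maps gives (i). □

**Corollary 3.6** *Let $(P,d)$ be a metric space and let $f_p\in C^\nu$, $p\in P$. Suppose that $f_{\bar p}\in\mathcal G$ and $\|f_p-f_{\bar p}\|_\nu\le\ell\,d(p,\bar p)$ for some $\ell>0$ and all $p$ near $\bar p$. Then $p\mapsto\mathcal S(f_p)$ and $p\mapsto\mathcal F(f_p)$ are upper Lipschitzian at $\bar p$.*

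*Proof.* Let $p\ne\bar p$ be near $\bar p$, and let $x\in\mathcal S(f_p)$. Theorem 3.5 gives $x'\in\mathcal S(f_{\bar p})$ with $\|x-x'\|\le2L\ell\,d(p,\bar p)$. Then
$$\|f_p(x)-f_{\bar p}(x')\|\le(1+2L\|f_{\bar p}\|_1)\,\ell\,d(p,\bar p).\qquad\square$$

## 4 Failure of calmness below the threshold

In this section $m\le d:=\dim\Omega$, and $j$ is an integer with $1\le j\le\nu$. We construct an open set of problems in which every smooth member has an efficient solution that is flat to order $j$ in some direction. For $j=2$ we use the classical cusp family. The point is that a degenerate global minimizer survives perturbations that are small only in $C^2$.

Choose linear coordinates in $\mathbb R^m=\mathbb R^{m-1}\times\mathbb R$ such that $e=(0,1)$ and the last coordinate is positive on $K\setminus\{0\}$. Then, for some $\kappa>0$,
$$K\subset\{(a,b)\mid b\ge2\kappa\|a\|\}. \tag{4.1}$$
Take a point near which $\Omega$ is a smooth $d$-dimensional manifold. Choose smooth coordinates $(a,t)\in\mathbb R^{m-1}\times\mathbb R^{d-m+1}$ on $\Omega$ centered at this point, and write $t=(t_1,t')$. Functions supported in a fixed compact part of this chart are extended to $D$ by a tubular retraction and a fixed cutoff. This extension is bounded in every $C^r$ norm.

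Put
$$F_0(a,t):=\begin{cases}\|t\|^2,&j=1,\\ t_1^4+a_1t_1^2+a_2t_1+\|t'\|^2,&j=2.\end{cases}$$
Let $Q:=[-\beta,\beta]^d$, with $\beta\in(0,1/4)$ so small that $3Q$ lies in the chart and $\|\nabla_aF_0\|<\kappa$ on $3Q$. Take a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $2Q$ and supported in $3Q$. Define
$$f_0:=\chi\cdot(a,F_0)+(1-\chi)e .$$
We have $F_0+2\kappa\|a\|>0$ on $3Q\setminus\{0\}$. By (4.1), the origin is strictly efficient for $f_0$.

If $g$ is $C^1$-close to $f_0$, then its first $m-1$ components, together with $t$, form a coordinate system on $\Omega$ whose range contains $Q$. In these *adapted coordinates*,
$$g(a,t)=(a,F(a,t)).$$
Moreover, $F\to F_0$ in $C^j(Q)$ as $g\to f_0$ in $C^j$.

**Lemma 4.1** *There are open neighborhoods $\mathcal U_j$ of $f_0$ in $C^j$ and $O$ of the origin in $\Omega$ such that every $g\in\mathcal U_j$ has the following properties in adapted coordinates.*

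(i) *$\operatorname{cl}O\subset\operatorname{int}Q$. For $(a,t)\in\operatorname{cl}O$, efficiency and weak efficiency are both equivalent to $t$ minimizing $F(a,\cdot)$ over $[-\beta,\beta]^{d-m+1}$.*

(ii) *If $g\in C^\infty$, there are $y_0=(a^0,t^0)\in O\cap\mathcal S(g)$ and a unit vector $v$ in the $t$-space with $\partial_v^jF(y_0)=0$.*

*Proof.* (i) By Lemma 2.1(iii), we can choose $O$ and $\mathcal U_j$ so that $y\in\operatorname{cl}O$ and $g(\hat y)\preceq g(y)$ imply that $\hat y$ lies in $\operatorname{int}Q$. We can also arrange that $\|\nabla_aF\|<\kappa$ on $Q$.

Since $e\in\operatorname{int}K$, weak efficiency of $(a,t)$ implies that $t$ minimizes $F(a,\cdot)$. Conversely, let $t$ be a minimizer and let $g(\hat a,\hat t)\preceq g(a,t)$. By (4.1),
$$2\kappa\|a-\hat a\|\le F(a,t)-F(\hat a,\hat t)\le F(a,\hat t)-F(\hat a,\hat t)\le\kappa\|a-\hat a\| .$$
Hence $g(\hat a,\hat t)=g(a,t)$, and $(a,t)$ is efficient.

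(ii) We keep $O$ fixed and shrink $\mathcal U_j$ as needed. If $j=1$, take $a^0=0$, a minimizer $t^0$ of $F(0,\cdot)$, and any unit vector $v$.

Let $j=2$, and set $a_i=0$ for $i\ge3$. The function $F$ is strongly convex in $t'$, with a unique minimizer $t'(a,t_1)$ near zero. By the implicit function theorem,
$$\Phi(a_1,a_2,t_1):=F(a,t_1,t'(a,t_1))$$
is smooth and $C^2$-close to $t_1^4+a_1t_1^2+a_2t_1$ on $[-\beta,\beta]^3$. In particular, $\partial_{a_2}\partial_{t_1}\Phi>0$, and $\partial_{t_1}\Phi$ has opposite signs at $a_2=\pm\beta$. So there is a smooth function $b(a_1,t_1)$, $C^1$-close to $-4t_1^3-2a_1t_1$, such that
$$\operatorname{sign}\partial_{t_1}\Phi(a_1,a_2,t_1)=\operatorname{sign}\big(a_2-b(a_1,t_1)\big). \tag{4.2}$$

The continuous function $a_1\mapsto\max_{|t_1|\le\beta}\partial_{t_1}b(a_1,t_1)$ is uniformly close to $-2a_1$. It therefore vanishes at some $a_1^0$ near zero. The maximum is attained at some $t_1^0$, which is also near zero.

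Put $a_2^0:=b(a_1^0,t_1^0)$. Since $b(a_1^0,\cdot)$ is nonincreasing, (4.2) shows that $t_1^0$ minimizes $\Phi(a_1^0,a_2^0,\cdot)$ over $[-\beta,\beta]$. Differentiating the identity $\partial_{t_1}\Phi(a_1^0,b(a_1^0,t_1),t_1)=0$ at $t_1^0$ gives $\partial_{t_1}^2\Phi=0$ there.

The corresponding point $y_0$ lies in $O$ and is efficient by (i). For $v$ take the unit tangent at $t_1^0$ to the curve $t_1\mapsto(t_1,t'(a^0,t_1))$. Since $\nabla_tF(y_0)=0$, we get $\partial_v^2F(y_0)=0$. □

**Theorem 4.2** *Let $m\le\dim\Omega$, let $j\in\{1,\dots,\nu\}$, and let $j\le r\le\infty$.*

(i) *Suppose that $r<j+1$, and let $\omega\ge0$ be any function with $\omega(\tau)\to0$ as $\tau\downarrow0$. For every $f$ in a residual subset of $\mathcal U_j\cap C^r$ there are polynomial maps $h_k\to0$ of degree at most two and points $x_k\in\mathcal S(f+h_k)$, converging to a point of $\mathcal S(f)$, such that*
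$$\operatorname{dist}(x_k,\mathcal S(f))>k\,\omega(\|h_k\|_2).$$

(ii) *Suppose that $0\le s<j$. For every $f$ in a residual subset of $\mathcal U_j\cap C^r$ there are $h_k\in C^\infty$ with $\|h_k\|_s\to0$ and points $x_k\in\mathcal S(f+h_k)$, converging to a point of $\mathcal S(f)$, such that*
$$\operatorname{dist}(x_k,\mathcal S(f))>k\,\|h_k\|_s .$$

*Proof.* In case (i) put $s:=2$, and in case (ii) put $\omega(\tau):=\tau$. Let $\mathcal O_k$ be the set of $f\in\mathcal U_j\cap C^r$ for which there are a perturbation $h$ of the stated class and a point $x\in O\cap\mathcal S(f+h)$ with
$$\|h\|_s<1/k,\qquad\operatorname{dist}(x,\mathcal W(f))>k\,\omega(\|h\|_s). \tag{4.3}$$
Let $f\in\bigcap_k\mathcal O_k$. A subsequence of the corresponding points converges to a point of $\mathcal W(f)\cap\operatorname{cl}O$, which is efficient by Lemma 4.1(i). So $f$ has the required property.

It remains to show that $\operatorname{int}\mathcal O_k$ is dense in $\mathcal U_j\cap C^r$. If the point $x$ in (4.3) is strictly efficient for $f+h$, then $f\in\operatorname{int}\mathcal O_k$ by Lemma 2.1(ii) and (iii). It thus suffices to approximate each $g\in\mathcal U_j\cap C^\infty$ by such maps $f$.

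Take $y_0$ and $v$ from Lemma 4.1(ii), and work in adapted coordinates. Let $\chi_\sigma$ be a fixed smooth bump function rescaled to size $\sigma$ around $y_0$, with $0\le\chi_\sigma\le1$ and $\chi_\sigma=1$ near $y_0$. Distances $\|\cdot-y_0\|$ are measured in $\mathbb R^n$.

(i) Let $T$ be the Taylor polynomial of $F$ at $y_0$ of degree $j$. Then $\partial_v^2T\equiv0$. Put
$$\tilde F:=F+\chi_\sigma(T-F),\qquad\tilde g:=g+\chi_\sigma(T-F)e .$$
The derivatives of $\chi_\sigma(T-F)$ of order $i\le j+1$ are $O(\sigma^{j+1-i})$. Hence $\|\tilde g-g\|_r=O(\sigma^{j+1-r})$. Fix $\sigma$ so small that $\tilde g$ lies in $\mathcal U_j$ and is as close to $g$ as desired.

The point $t^0$ is an interior minimizer of $F(a^0,\cdot)$. The first and second order necessary conditions give $T(a^0,\cdot)\ge F(y_0)$. So $t^0$ also minimizes $\tilde F(a^0,\cdot)$, and $y_0\in\mathcal S(\tilde g)$ by Lemma 4.1(i).

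For $\tau>0$ put
$$f:=\tilde g-\tau\|\cdot-y_0\|^2e,\qquad h:=2\tau\|\cdot-y_0\|^2e .$$
Then $y_0$ is strictly efficient for $f+h$. On a neighborhood of $y_0$ that does not depend on $\tau$, we have $\partial_v^2\tilde F=0$ and $\partial_v^2\|\cdot-y_0\|^2>0$. There the last component of $f$ is strictly concave along $v$, while the other components are constant along $v$. This neighborhood therefore misses $\mathcal W(f)$, and (4.3) holds with $x=y_0$ for all small $\tau$.

(ii) Put $\tilde g:=g+\epsilon\|\cdot-y_0\|^4e$ with $\epsilon>0$ small. Then $y_0$ is strictly efficient for $\tilde g$, and the last component $\tilde F$ of $\tilde g$ still satisfies $\partial_v^j\tilde F(y_0)=0$. Let $\psi$ be a smooth function equal to $-\langle v,t-t^0\rangle^j$ near $y_0$. Put
$$f:=\tilde g+\tau\psi e,\qquad h:=-\tau\chi_\sigma\psi e .$$
There is a constant $C$, independent of small $\sigma$ and $\tau$, such that $\|h\|_s\le C\tau\sigma^{j-s}$ and
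$$\partial_v^j(\tilde F+\tau\psi)(y)\le C\|y-y_0\|-\tau\quad\text{for }y\text{ near }y_0 .$$
A point at which this derivative is negative is not weakly efficient for $f$. Hence $\operatorname{dist}(y_0,\mathcal W(f))\ge\tau/C$.

Fix $\sigma$ with $kC^2\sigma^{j-s}<1$. Then (4.3) holds with $x=y_0$ for small $\tau$. The map $f+h$ agrees with $\tilde g$ on a fixed neighborhood of $y_0$ in $\Omega$, and it tends uniformly to $\tilde g$ as $\tau\downarrow0$. By Lemma 2.1(iii), $y_0$ is strictly efficient for $f+h$ when $\tau$ is small. □

**Theorem 4.3** *Let $\Omega$ and $K$ be as in Section 1, with $m\le\dim\Omega$. Let $1\le r\le\infty$ and $0\le s<\infty$. The following are equivalent:*

(a) *the $s$-calm objectives contain an open dense subset of $C^r$;*

(b) *the $s$-calm objectives are residual in $C^r$;*

(c) *$r\ge\nu+1$ and $s\ge\nu$.*

*Proof.* Theorem 3.5 and Corollary 3.6 show that (c) implies (a). Clearly (a) implies (b).

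Suppose that (c) fails. If $r<\nu+1$, apply Theorem 4.2(i) with $j=\lfloor r\rfloor$ and $\omega(\tau)=\tau$, noting that all norms on quadratic maps are equivalent. If $r\ge\nu+1$ and $s<\nu$, apply Theorem 4.2(ii) with $j=\nu$. In either case the $s$-calm objectives are meager in a nonempty open subset of the Baire space $C^r$. So (b) fails. □

We close with an explicit problem with three objectives in which first derivatives of the perturbation do not control the efficient solutions.

**Example 4.4** Let $\Omega=[-1,1]^3$, $K=\{(a,b)\in\mathbb R^2\times\mathbb R\mid b\ge2\|a\|\}$, and
$$f(a,t)=(a,\ t^4+a_1t^2+a_2t),\qquad h_\tau(a,t)=\big(0,\ -2\tau^2\exp(-t^2/\tau)\big).$$
As in Lemma 4.1(i), a point $(a,t)$ is efficient for $f$, or for $f+h_\tau$, exactly when $t$ minimizes the last component with $a$ fixed.

The inequality $1-\exp(-u)\ge u-u^2/2$ for $u\ge0$ shows that $x_\tau:=(-\tau,0,0)\in\mathcal S(f+h_\tau)$. Every point of $\mathcal S(f)$ with $|t|<1$ satisfies $a_1\ge-6t^2$. Hence $\operatorname{dist}(x_\tau,\mathcal S(f))\ge\tau/2$ for small $\tau$. On the other hand, $\|h_\tau\|_s=O(\tau^{2-s/2})$ and $x_\tau\to0\in\mathcal S(f)$. Thus $f$ is not $s$-calm for any $s<2$.
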